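# Binary Classification with Classical Instances and Unknown Quantum Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caro showed that a class of VC-dimension $d$ whose two labels are quantum states can be learned agnostically from $O((d+\log(1/\delta))/\varepsilon^2)$ examples, provided the learner is told both density matrices. He asked whether this assumption can be removed. We determine the cost of removing it. If the learner receives only copies of the label states, which have rank at most $r$, then at constant confidence $\Theta((d+r\sqrt d)/\varepsilon^2)$ quantum systems are necessary and sufficient, whatever the dimension. The original bound survives exactly when $r=O(\sqrt{d+\log(1/\delta)})$. We also find the optimal trade-off between examples and copies, both in the agnostic and in the realizable case. For balanced labels and a best error of at most $1/3$, the same agnostic rate is attained with no copies at all, up to the unavoidable exchange of the two labels.

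## 1. Introduction

The VC-dimension $d$ of a concept class determines how many examples binary classification requires. Caro [Car21] carried this principle over to classifiers that map classical instances to one of two quantum states. He proved that $O((d+\log(1/\delta))/\varepsilon^2)$ examples suffice for agnostic learning with accuracy $\varepsilon$ and confidence $1-\delta$, and gave a matching lower bound for pure label states.

His learner is given both density matrices and uses them to choose its measurement. The last open question of [Car21] asks whether this knowledge can be dropped. One could first estimate the labels by tomography, but then the cost grows with the dimension. We show that tomography of the full states can be avoided, and we find the optimal sample complexity.

### 1.1. Main Results

Let the labels be unknown states of rank at most $r$ on $\mathbb C^n$, at trace distance at least $\tau\ge\varepsilon$. The choice $\tau=\varepsilon$ is no restriction, because for closer labels every hypothesis is accurate. The learner receives $m$ examples and $k\ge m$ *reference copies* of each label state. Put
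$$K=\max\Big\{1,\frac{r}{\tau\sqrt k}\Big\}.$$
For $r\ge2$, constant confidence, and $\tau$ and $\varepsilon/\tau$ below fixed constants, the following numbers of examples are necessary and sufficient up to universal factors.

| Scenario | Number of examples | Theorems |
|---|---|---|
| Agnostic, every class | $K^2\,d/\varepsilon^2$ | 4.1, 5.2 |
| Realizable, distance in $[\tau,2\tau]$, worst class | $K^2\,d\log(\tau/\varepsilon)/(\varepsilon\tau)$ | 4.6, 5.4 |
| Agnostic, no reference copies, every class with $d\ge4$ | $d/\varepsilon^2+r\sqrt d/(\varepsilon\tau)$ | 4.7, 5.2 |

The upper bounds also hold for $r=1$, and none depends on $n$. The last row assumes balanced labels and a concept of error at most $1/3$, and the hypothesis is determined up to a global sign.

Once $k\gtrsim r^2/\tau^2$, we recover the agnostic bound of [Car21] in full, including its dependence on $\delta$. Unknown pure labels are therefore learned at the same rate as known ones. For smaller $k$, we determine the dependence on $\delta$ only up to a power of $\log(1/\delta)$. The logarithm in the second row is needed even for known mixed labels, which corrects the realizable bound of [Car21] (Remark 5.5).

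### 1.2. Overview over the Proof Strategy

When the rank is large, the references are too few for tomography. We keep them in a quantum memory and use partial swaps to build a *probe*, a joint observable of the memory and one label that is weakly correlated with that label. Probes for different examples share the memory and need not commute, so they cannot simply be measured together.

We therefore use the probe only in the analysis. By the minimax theorem we may fix a prior, and the learner applies a recovery map that guesses the best concept. Entropy bounds show that fresh data cannot tell this guess from the truth. The difficulty is that recovery disturbs the memory, so a poor guess might be masked by a probe that has become stronger. We overcome this with a test whose expectation is linear in the quality of the guess but saturates in the strength of the probe. Linearity permits chaining, which removes all logarithms in the agnostic case.

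Without references we exploit the same effect. Each poor guess multiplies the strength of the probe, and this cannot continue indefinitely.

The lower bounds follow from one estimate of how well a randomly oriented label can be predicted from many other labels.

### 1.3. Related Work

Tomography [OW16] followed by the learner of [Car21] uses $O(d/\varepsilon^2+nr/\tau^2)$ systems. General classical-to-quantum maps are treated in [CL21, FQR24], and dimension-free tools for finite lists of observables are given in [COPW26, JHL26]. Applied to a net over the unknown labels, these results also incur a dependence on $n$.

Classification with quantum references goes back to programmable discrimination [BH05, GK10], and clustering of two unknown pure states is studied in [SMM+19]. A product trade-off between test and reference samples appears in classical likelihood-free testing [GP24]. For constant $d$, our rate resembles that of state certification [OW15, BOW19].

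Several ingredients are borrowed.

- The combination of a minimax argument with a measurement on a prefix of the sample is taken from [COPW26, Appendix A] and [JHL26]. The latter uses the same recovery measurement as we do.
- Partial swaps come from [LMR14].
- Lemma 3.1 is known; see [YSM23].
- Our lower bounds use the ensemble of [OW15] and a second-moment calculation as in [OWa25].

The new parts are the probe and its variance bound, the saturating test, the procedure without references, and the resulting sample complexities.

### 1.4. Structure of the Paper

Section 2 collects the results we quote, and Section 3 defines the problem. Upper and lower bounds follow in Sections 4 and 5, and open questions in Section 6. The longer proofs are in the Appendix.

## 2. Preliminaries

Logarithms are natural. The letters $C,c$ denote positive universal constants that may change from line to line. The usual measurability conditions on concept classes are assumed.

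### 2.1. Basics of Quantum Information

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms, $H$ for entropy, and $\operatorname{Fid}(\rho,\rho')=\|\sqrt\rho\sqrt{\rho'}\|_1$. Every operator is $\operatorname{Re}X+\mathrm i\operatorname{Im}X$ with Hermitian parts.

The *partial expectation* of $X$ over a system in state $\omega$ is the partial trace of $X(1\otimes\omega)$ over that system. It preserves positivity, and factors not acting on that system can be pulled out of it.

**(Q1) Recovery** [JRS+18]. Let $\rho_{FA}=\sum_f|f\rangle\langle f|\otimes\rho_f$ and $\rho=\sum_f\rho_f$. Define
$$\mathcal R(X)=\sum_f|f\rangle\langle f|\otimes\int_{\mathbb R}\frac{\pi\,du}{2(1+\cosh\pi u)}\,\rho_f^{\frac{1+\mathrm iu}2}\rho^{-\frac{1+\mathrm iu}2}X\rho^{-\frac{1-\mathrm iu}2}\rho_f^{\frac{1-\mathrm iu}2},$$
completed to a channel outside the support of $\rho$. Every extension $\rho_{FAB}$ satisfies
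$$2\big(1-\operatorname{Fid}(\rho_{FAB},\mathcal R(\rho_{AB}))\big)\le I(F:B|A).$$
For fixed $\rho$, the probability of outcome $f$ is linear in $\rho_f$. Merging values of $F$ thus merges the corresponding outcomes.

**(Q2)** For Hermitian $X$, measuring $X$ and applying Cauchy–Schwarz gives
$$|\operatorname{tr}X(\rho-\rho')|\le\sqrt{2(1-\operatorname{Fid}(\rho,\rho'))}\,\Big(\sqrt{\operatorname{tr}\rho X^2}+\sqrt{\operatorname{tr}\rho'X^2}\Big).$$

**(Q3) Tomography.** From $k$ copies of a state $\sigma$ on $\mathbb C^n$ one can achieve $\mathbb E\|\hat\sigma-\sigma\|_2^2\le4n/k$ [OW16]. One can also achieve $\|\hat\sigma-\sigma\|_1^2\le C(n^2+\log(1/\delta))/k$ with probability $1-\delta$ [PSTW25].

### 2.2. Basics of the PAC Framework

Let $\mathcal F\subseteq\{\pm1\}^{\mathcal X}$ have VC-dimension $d\ge1$. For (L1) see [Hau95], and for (L2) and (L3) see [BBL05].

**(L1)** For every distribution $P$ and $0<\eta\le1$, each subclass of $\mathcal F$ contains an $\eta$-net for the distance $P(f\ne g)$ of log-cardinality at most $Cd\log(e/\eta)$.

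**(L2)** Let $\hat P$ be the empirical distribution of $Cd\log(e/\gamma)/\gamma$ draws from $P$. With probability $0.99$, all $f,g\in\mathcal F$ satisfy $P(f\ne g)\le2\hat P(f\ne g)+\gamma$, and the same with $P$ and $\hat P$ exchanged.

**(L3)** For i.i.d. pairs $(x_i,z_i)$ with $|z_i|\le2$, with probability $1-\delta$,
$$\sup_{f\in\mathcal F}\Big|\frac1m\sum_{i=1}^mf(x_i)z_i-\mathbb E[f(x)z]\Big|\le C\sqrt{\frac{d+\log(1/\delta)}m}.$$

**(L4) Minimax** [Sio58]. Consider measurements on a finite-dimensional system with a fixed finite outcome set, and a bounded loss. If a bound on the expected loss can be met for every finitely supported prior on problem instances, then one measurement meets it for all instances.

## 3. The Binary Classification Problem with Unknown Quantum Labels

Let $\sigma_+,\sigma_-$ be states of rank at most $r$ on $\mathbb C^n$. Write
$$\sigma_y=\bar\sigma+y\Delta,\qquad T=\tfrac12\|\sigma_+-\sigma_-\|_1=\|\Delta\|_1 .$$
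An *example* consists of $x$ and one copy of $\sigma_y$, where $(x,y)$ is drawn from an unknown distribution $\mu$ on $\mathcal X\times\{\pm1\}$ with first marginal $P$. As in [Car21], the risk of $h:\mathcal X\to\{\pm1\}$ is
$$R_\mu(h)=\mathbb E\,\tfrac12\|\sigma_y-\sigma_{h(x)}\|_1=\tfrac T2\big(1-\operatorname{cor}(h)\big),\qquad \operatorname{cor}(w):=\mathbb E[w(x)y].$$

The learner knows $\mathcal F$, $n$, $r$ and a lower bound $\tau\le T$. It receives $m$ examples and $k\ge m$ copies of each of $\sigma_+$ and $\sigma_-$. For every $\mu$ and every admissible pair of states, it must output $h$ with $R_\mu(h)\le\inf_{\mathcal F}R_\mu+\varepsilon$ with probability at least $1-\delta$. The problem is *realizable* if $y=f(x)$ almost surely for some $f\in\mathcal F$.

A learner that knows the density matrices can prepare its own references, so our learner is given less than that of [Car21]. A *signed reference* is a uniformly random sign $e$ together with a copy of $\sigma_e$.

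The dimension can be eliminated at the outset.

**Lemma 3.1.** *Let $q\le n$. There is a channel that, for every isometry $W:\mathbb C^q\to\mathbb C^n$ and every state $\omega$ on $(\mathbb C^q)^{\otimes N}$, maps $W^{\otimes N}\omega W^{*\otimes N}$ to the Haar average of $U^{\otimes N}\omega U^{*\otimes N}$ over $U\in U(q)$.*

**Proof.** By Schur–Weyl duality, $(\mathbb C^n)^{\otimes N}=\bigoplus_\lambda\mathcal P_\lambda\otimes\mathcal Q^n_\lambda$. The map $W^{\otimes N}$ intertwines the permutation actions, so it equals $\bigoplus_\lambda1\otimes W_\lambda$ with isometries $W_\lambda$. Measure $\lambda$ and replace $\mathcal Q_\lambda^n$ by the maximally mixed state on $\mathcal Q_\lambda^q$. By Schur's lemma, the result is the Haar average. ∎

Applied to all label and reference systems, this channel produces a mixture of problem instances in dimension at most $2r$, all with the same $\mu$ and $T$.

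## 4. Sample Complexity Upper Bounds

By Lemma 3.1 we assume $n\le2r$, and we use the rank in no other way. Our strategies may consume $O(m)$ examples and $O(k)$ references, since this only affects constants. Separate steps use independent data.

### 4.1. The Agnostic Case

**Theorem 4.1.** *Let $0<\varepsilon\le\tau\le T$ and $k\ge m$.*

*(a) If $m\ge CK^2d/\varepsilon^2$, a proper learner achieves accuracy $\varepsilon$ with confidence $0.9$.*

*(b) If $m\ge C(d+\log(1/\delta))/\varepsilon^2$ and $k\ge Cr^2/\tau^2$, a proper learner achieves accuracy $\varepsilon$ with confidence $1-\delta$.*

For later use, we prove (a) assuming only that the label of an example is in the state $\bar\sigma+y\Delta$ for a real random variable $y$ with $|y|\le256$. The conclusion then reads
$$T\Big(\sup_{f\in\mathcal F}\operatorname{cor}(f)-\operatorname{cor}(h)\Big)\le2\varepsilon.\tag{1}$$

We first construct the probe. Let the memory $M$ hold $\ell\ge32$ signed references with signs $e_j$. Let $W_j$ be $e_j$ times the swap of the $j$th reference with a further system $B\cong\mathbb C^n$. Choose $\vartheta\in(0,\pi/2)$ with $\cos\vartheta=1-4/\ell$. For a Hermitian contraction $O$ on $B$, put $U_0=1$ and
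$$U_N=e^{\mathrm i\vartheta W_N}\cdots e^{\mathrm i\vartheta W_1},\qquad Z=\frac12\Big(O+\frac1\ell\sum_{N=0}^{\ell-1}\operatorname{Im}U_N\Big),\qquad S=\operatorname{tr}_B[\Delta Z].$$
The *probe* $Z$ is a Hermitian contraction known to the learner. Its *response* $S$ is an unknown observable on $M$. If $(e,B')$ is a fresh signed reference, then $eZ_{MB'}$ has partial expectation $S$.

**Lemma 4.2.** *The variance of $S$ in the memory state is at most $4/\ell$. Moreover, a measurement on $k$ copies of each label selects $O$ from a finite set such that, with probability $0.99$, the mean of $S$ is at least $c\sqrt{\ell/k}\;T/K$ for all $32\le\ell\le k$.*

The proof is in the Appendix.

We next describe what a recovery map preserves. Let $\theta$ have a finitely supported prior, and let $F(\theta)$ lie in a finite set $\mathcal N$. Given $\theta$, a memory $M$ is in the state $\kappa_\theta$, and independent *rounds* $Q_1,Q_2,\dots$ are each in the state $\omega_\theta$. Write $M_t=MQ_1\cdots Q_t$. We compare two experiments, each of which yields some $f\in\mathcal N$ and a memory.

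- The *ideal experiment* yields $F(\theta)$ and $\kappa_\theta$.
- The *recovered experiment* draws $t$ uniformly from $\{0,\dots,m-1\}$ and applies to $M_t$ the map (Q1) of the prior-averaged state on $FM_t$. It keeps the outcome $f$ and the system $M$.

Only the second can be run without knowing $\theta$. For observables $G_{\theta,f}$ on $M$, let $\langle G\rangle_{\rm id}$ and $\langle G\rangle_{\rm rec}$ be their expectations in the two experiments, averaged over $\theta$.

Fix an even function $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$, with $\sqrt\varphi$ and $\sqrt{1-\varphi}$ smooth.

**Lemma 4.3.** *For $f\in\mathcal N$, let $X_f,X_f'$ be Hermitian operators on the memory and one round, with $\|X_f\|\le1$. Suppose that their partial expectations over $\omega_\theta$ are $A_{\theta,f}$ and $u_{\theta,f}A_{\theta,f}$, for real numbers with $|u_{\theta,f}|\le v$. Suppose also that the partial expectation of $X_f'^2$ is at most $v^2$. Then, for $0<s\le16$,*
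$$\Big|\big\langle u\,(1-\varphi(A/s))\big\rangle_{\rm id}-\big\langle u\,(1-\varphi(A/s))\big\rangle_{\rm rec}\Big|\le\frac{Cv}s\sqrt{\frac{\log|\mathcal N|}m}.\tag{2}$$
*In particular, taking $X'=X$,*
$$\big|\langle\varphi(A/s)\rangle_{\rm id}-\langle\varphi(A/s)\rangle_{\rm rec}\big|\le\frac Cs\sqrt{\frac{\log|\mathcal N|}m}.\tag{3}$$
*Both bounds persist if each experiment ends by applying to the memory the same channel depending on $f$.*

The proof is in the Appendix. The factor $1-\varphi(A/s)$ equals one wherever $|A|\ge s$, so an enlarged response cannot compensate for a small value of $u$.

**Lemma 4.4.** *Let $X$ be a Hermitian contraction on the memory and one round, with partial expectation $A$. Let $\hat A$ be its average over $b$ fresh rounds. If $\xi$ purifies an arbitrary memory state tensored with these rounds, then $\|(\hat A-A)\xi\|^2\le1/b$. For every smooth compactly supported $\chi$,*
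$$\|(\chi(\hat A/s)-\chi(A/s))\xi\|\le C_\chi/(s\sqrt b).$$

**Proof.** The $b$ vectors $(X_l-A)\xi$ are orthogonal and have norm at most one. This also holds for $e^{\mathrm iwA}\xi$ in place of $\xi$, because $A$ acts only on the memory. Duhamel's formula therefore gives $\|(e^{\mathrm i\lambda\hat A}-e^{\mathrm i\lambda A})\xi\|\le|\lambda|/\sqrt b$. Integrate against the Fourier transform of $\chi$. ∎

In this subsection and the next, a round consists of an example $(x,B)$ and a signed reference $(e,B')$.

**Proposition 4.5.** *Fix $O$, an integer $\ell\ge\max\{m,32\}$, and $\eta,\gamma,s\in(0,1]$. Let $\mathcal G\subseteq\mathcal F$ be finite, and let $\hat P$ be a distribution with $\hat P(g\ne g_0)\le\eta$ for some $g_0\in\mathcal G$ and all $g\in\mathcal G$. There is a measurement on the memory and $m$ rounds whose outcome $h\in\mathcal G$ satisfies*
$$\mathbb E\Big[\max_{g\in\mathcal G}\operatorname{cor}(g)-\operatorname{cor}(h)\Big]\le C\gamma+\frac Cs\sqrt{\frac{\eta\, d\log(e/\eta)}m}$$
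*whenever $S$ has mean at least $s$ and $P(f\ne g)\le2\hat P(f\ne g)+\gamma$ for all $f,g\in\mathcal G$.*

**Proof.** Replace each instance $x$ by $(g(x))_{g\in\mathcal G}$, so that all systems are finite-dimensional. By (L4), fix a finite prior on the admissible $\theta=(\mu,\sigma_\pm)$, and let $f^*(\theta)$ maximize $\operatorname{cor}$ on $\mathcal G$.

Let $J\ge0$ be minimal with $\eta4^{-J}\le\gamma$. By (L1), choose $\eta4^{-j}$-nets $\mathcal N_j$ of $\mathcal G$ for $\hat P$, with $\mathcal N_0=\{g_0\}$ and nearest-point maps $\pi_j$. Put $F_J=\pi_Jf^*$ and $F_{j-1}=\pi_{j-1}F_j$.

Output the outcome $h=h_J$ of the recovered experiment for $F_J$, and put $h_{j-1}=\pi_{j-1}h_j$. By the last sentence of (Q1), the pair $(\theta,h_j)$ has the same law as in the recovered experiment for $F_j$.

Fix $1\le j\le J$. For $f\in\mathcal N_j$, let $w_f=f-\pi_{j-1}f$, so that $\mathbb Ew_f^2\le48\eta4^{-j}$. Apply Lemma 4.3 to
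$$X_f=eZ_{MB'},\qquad X_f'=w_f(x)\,(Z_{MB}-Z_{MB'}).$$
Here $A=S$, $u=\operatorname{cor}(w_f)$ and $v=C\sqrt\eta\,2^{-j}$. By Lemma 4.2 and Chebyshev's inequality,
$$\langle\varphi(2S/s)\rangle_{\rm id}\le\min\{1,16/(\ell s^2)\}\le4/(s\sqrt m).$$
Inequality (3) then bounds $\langle\varphi(2S/s)\rangle_{\rm rec}$. Since $\varphi\ge0$ and $|u|\le v$, these two bounds let us drop the factor $1-\varphi$ from (2), which gives
$$\big|\mathbb E\operatorname{cor}(w_{F_j})-\mathbb E\operatorname{cor}(w_{h_j})\big|\le\frac{C\sqrt\eta\,2^{-j}}s\sqrt{\frac{d\log(e4^j/\eta)}m}.$$
Sum over $j$. The increments telescope, $F_0=h_0$, and $\operatorname{cor}(f^*)-\operatorname{cor}(F_J)\le C\gamma$. ∎

> **Recovery strategy**
>
> *Given:* examples and reference copies.
> *Output:* a hypothesis $h\in\mathcal F$.
>
> 1. Choose $O$ by Lemma 4.2, and set $\ell=k$.
> 2. On one memory and $k$ further signed references, measure the average of the operators $eZ_{MB'}$. Call the outcome $\hat s$. If $\hat s\le0$, output any concept.
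> 3. Form $\hat P$ as in (L2) with $\gamma=c\varepsilon$. Let $\mathcal G$ contain one concept for each labelling of this sample by $\mathcal F$.
> 4. Apply Proposition 4.5 to a new memory, with $\eta=1$ and $s=\hat s/2$.

**Proof of Theorem 4.1.** (a) With probability $0.99$, the mean $\bar s$ of $S$ is at least $cT/K$. By Lemmas 4.2 and 4.4, the outcome $\hat s$ has mean $\bar s$ and variance at most $5/k$. Since $k\ge CK^2/T^2$, it lies in $[\bar s/2,2\bar s]$ with probability $0.99$.

On these events and that of (L2), Proposition 4.5 applies and $\sup_{\mathcal F}\operatorname{cor}\le\max_{\mathcal G}\operatorname{cor}+C\gamma$. The left side of (1) then has expectation at most $C\gamma+CK\sqrt{d/m}\le\varepsilon/10$. Markov's inequality completes the proof.

(b) The hypotheses give $k\ge C(r^2+\log(1/\delta))/\tau^2$. By (Q3), with probability $1-\delta/2$ we obtain $\hat\Delta$ with $\|\hat\Delta-\Delta\|_1\le\tau/4$. Then $O=\operatorname{sign}\hat\Delta$ satisfies $\operatorname{tr}[O\Delta]\ge T/2$.

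In each round, measure $O$ on $B$ and on $B'$, and let $z$ be the difference of the outcomes. Then $\mathbb E[f(x)z]=\operatorname{tr}[O\Delta]\operatorname{cor}(f)$. By (L3), a maximizer of $\sum_if(x_i)z_i$ over $\mathcal F$ satisfies (1) with probability $1-\delta/2$. ∎

Part (a) extends to confidence $1-\delta$ at a factor $O(L^3)$, where $L=\lceil\log(2/\delta)\rceil$. Collect $L$ independent hypotheses, and compare each pair by a majority of $O(L)$ runs on the two-element class. A hypothesis with the most wins beats every other in at most two steps, so it has accuracy $3\varepsilon$.

### 4.2. The Realizable Case

**Theorem 4.6.** *Let $\varepsilon\le\tau/2$, $\tau\le T\le2\tau$ and $k\ge m$. In the realizable case, accuracy $\varepsilon$ and confidence $0.9$ are achievable if*
$$m\ge CK^2\,\frac{d\log(\tau/\varepsilon)}{\varepsilon\tau}.$$

**Proof.** Put $J=\lceil\log_2(2\tau/\varepsilon)\rceil$ and $\gamma=c2^{-J}$. Choose $O$, $\hat P$ and $\mathcal G$ as before, and condition on the events of Lemma 4.2 and (L2). We construct $g_0,\dots,g_J\in\mathcal G$ with $\mu(g_j(x)\ne y)\le2^{-j}$, starting from an arbitrary $g_0$.

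Given such a $g_j$, consider the $\hat P$-ball in $\mathcal G$ of radius $\eta=\min\{1,3\cdot2^{-j}\}$ around it. By (L2), the ball contains the representative of the target, whose error is at most $\gamma$.

Let $\beta_j=2^{(j-J)/4}$. Apply Proposition 4.5 to this ball with $\lceil\beta_jm\rceil$ rounds, $\ell=\lceil\beta_jk\rceil\ge32$ and $s=c\sqrt{\beta_j}\,\tau/K$, and call the outcome $g_{j+1}$. By Markov's inequality, its error exceeds $2^{-j-1}$ with probability at most
$$C2^j\gamma+\frac{CK}{\tau\beta_j}\sqrt{\frac{2^jdJ}m}.$$
The sum over $j<J$ is at most $C2^J\gamma+(CK/\tau)\sqrt{2^JdJ/m}\le0.05$. All stages together use $O(m)$ examples and $O(k)$ references, and $R_\mu(g_J)\le2\tau2^{-J}\le\varepsilon$. ∎

### 4.3. The Case without Reference Copies

Without references, exchanging the names of the labels leaves the data unchanged, and $\bar\sigma$ need not be identifiable. We therefore measure success by the absolute value of $\operatorname{cov}(f):=\operatorname{Cov}(f(x),y)$.

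**Theorem 4.7.** *Let $\varepsilon\le\tau\le T$, and suppose that $\sup_{\mathcal F}|\operatorname{cov}|\ge1/3$. From*
$$m\ge C\Big(\frac d{\varepsilon^2}+\frac{r\sqrt d}{\varepsilon\tau}\Big)$$
*examples and no reference copies, a learner finds with probability $2/3$ a hypothesis $h$ with*
$$T\big(\sup\nolimits_{\mathcal F}|\operatorname{cov}|-|\operatorname{cov}(h)|\big)\le2\varepsilon.$$
*In particular, if $\mathbb Ey=0$, then $h$ or $-h$ has risk at most $\inf_{\mathcal F}R_\mu+\varepsilon$.*

Replace $\mathcal F$ by $\mathcal F\cup(-\mathcal F)$, which has VC-dimension $O(d)$. Any function $g$ turns examples into references. Given a sign $e$ and two examples $(x,B)$ and $(x',B')$, keep $B$ if $g(x)=e$ and keep $B'$ otherwise. The resulting state is
$$\mathbb E\sigma_y+e\,\tfrac12\operatorname{cov}(g)\,\Delta.\tag{4}$$

**Lemma 4.8.** *Under the assumptions of Theorem 4.7, $O(m)$ examples suffice to find, with probability $0.95$, a function $g$ with $|\operatorname{cov}(g)|>1/64$.*

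The proof is in the Appendix.

**Proof of Theorem 4.7.** Take $g$ from Lemma 4.8 and put $\beta=\operatorname{cov}(g)/2$. Use the states (4) as references, with $k=m$. Their distance is $|\beta|T\ge\tau/128$. Relative to them, an example has the real label $(y-\mathbb Ey)/\beta$, of modulus at most $256$.

Our bound on $m$ implies the hypothesis of Theorem 4.1(a) with $\tau/128$ and $\varepsilon/128$. Its conclusion (1) gives
$$T\big(\sup\nolimits_{\mathcal F}|\operatorname{cov}|-\operatorname{sign}(\beta)\operatorname{cov}(h)\big)\le2\varepsilon.\qquad∎$$

## 5. Sample Complexity Lower Bounds

Let $2\le r\le n$, $\tau\le1/4$, $\varepsilon\le\tau/64$ and $k\ge m$. Learners may be improper and may use arbitrary joint measurements.

Put $q=2\lfloor r/2\rfloor$. Let $O$ be a Haar-random unitary conjugate of a traceless matrix $\operatorname{diag}(\pm1)$ on $\mathbb C^q$, and let $\rho_t=(1+tO)/q$. All label states below have this form with the same $O$, and all entropies refer to states averaged over $O$.

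**Lemma 5.1.** *Given $O$, let $B,B_1,\dots,B_N$ be in the product of the states $\rho_t,\rho_{t_1},\dots,\rho_{t_N}$, where $N\ge1$ and $|t|,|t_i|\le2\tau$. Then*
$$\log q-H(B|B_1\cdots B_N)\le Ct^2\min\{1,N\tau^2/r^2\}.$$

The proof is in the Appendix.

Suppose that $\sigma_y=\rho_{t_y}$ with $|t_y|\le2\tau$, and put $t(x)=\mathbb E[t_y|x]$. Let $\Gamma$ be the learner's input. Let $\Gamma_0$ be the same input, except that the label of every example with $x$ in a chosen set $\mathcal X_0$ is replaced by $1/q$.

Condition on the instances, and apply the chain rule with the replaced systems listed last. There are at most $3k$ systems, so Lemma 5.1 gives
$$D(\Gamma\|\Gamma_0)\le\frac{Cm}{K^2}\,\mathbb E\big[t(x)^2\mathbf 1_{x\in\mathcal X_0}\big].\tag{5}$$
Conversely, suppose that an event has probability at least $2/3$ on input $\Gamma$ and at most $p\le1/2$ on input $\Gamma_0$. Data processing then gives
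$$D(\Gamma\|\Gamma_0)\ge c\log(1/p).\tag{6}$$

### 5.1. The Agnostic Case

**Theorem 5.2.** *For every class of VC-dimension $d$ and every $\delta\le1/3$, agnostic learning requires*
$$m\ge cK^2\,\frac{d+\log(1/\delta)}{\varepsilon^2}.$$
*If $d\ge4$, the task of Theorem 4.7 requires $m\ge c\,(d/\varepsilon^2+r\sqrt d/(\varepsilon\tau))$, even when $\mathbb Ey=0$.*

**Proof.** For the confidence term, put all mass on one shattered point $x$, and let $\mathcal X_0=\{x\}$. Take $\beta=4\varepsilon/\tau$ and $t_y=\tau(y+\beta)$, so that $T=\tau$.

Let $\Gamma$ be the input for $\mathbb Ey=\beta$, for which $t(x)=8\varepsilon$. The input for $\mathbb Ey=-\beta$ is exactly $\Gamma_0$. A wrong sign costs $4\varepsilon$, so (6) applies to the event $h(x)=1$ with $p=\delta$. Together with (5), this gives $m\ge cK^2\log(1/\delta)/\varepsilon^2$, which also settles the case $d<4$.

For $d\ge4$, put $d'=\lfloor d/2\rfloor-1$ and take shattered points $x_+,x_-$ and $x_i,x_i'$ for $i\le d'$. Let $t_y=\tau y$. Give each of $x_\pm$ mass $3/8$ and the deterministic label $\pm1$. Spread the remaining mass uniformly over $\mathcal X_0=\{x_i,x_i':i\le d'\}$. For $a\in\{\pm1\}^{d'}$, set
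$$\mathbb E[y|x_i]=-\mathbb E[y|x_i']=32a_i\varepsilon/\tau.$$
Then $\mathbb Ey=0$ and $\sup_{\mathcal F}\operatorname{cov}\ge3/4$.

A wrong sign costs $4\varepsilon/d'$ at a point of $\mathcal X_0$ and more than $\varepsilon$ at $x_+$. So if $h$ or $-h$ is accurate, the vector $(h(x_+)h(x_i))_i$ differs from $a$ in at most $d'/4$ places. The state $\Gamma_0$ does not depend on $a$. By Hoeffding's inequality and symmetry, there is an $a$ for which this event has probability at most $\min\{1/2,e^{-d'/8}\}$ on input $\Gamma_0$.

Now (5) and (6) give $m\ge cK^2d/\varepsilon^2$. For the last claim, grant the learner $k=m$ references and solve for $m$. ∎

Taking $\tau=\varepsilon$ in Theorem 4.1 and $\tau=64\varepsilon$ in Theorem 5.2 gives the following.

**Corollary 5.3.** *Let $2\le r\le n$, $\varepsilon\le1/256$ and $k=m$, with no promise on $T$. At confidence $2/3$, the agnostic sample complexity is $\Theta((d+r\sqrt d)/\varepsilon^2)$. For $\delta\le1/3$, it is $O((d+\log(1/\delta))/\varepsilon^2)$ if and only if $r=O(\sqrt{d+\log(1/\delta)})$.*

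### 5.2. The Realizable Case

**Theorem 5.4.** *For every $d$ there is a class of VC-dimension $d$ for which realizable learning with $T=\tau$ and confidence $2/3$ requires $m\ge cK^2d\log(\tau/\varepsilon)/(\varepsilon\tau)$.*

**Proof.** On $\{1,\dots,d\}\times\mathbb N$, take the concepts with at most one positive point in each of the $d$ columns. Put $N=\lfloor\tau/(4\varepsilon)\rfloor\ge16$. Let $P$ be uniform on the first $N$ points of each column, and let the target have one positive point among them in each column. Take $t_-=0$, $t_+=2\tau$ and $\mathcal X_0=\mathcal X$.

An accurate hypothesis errs on at most $d/4$ of these points, so it is entirely correct on at least $3d/4$ columns. For a uniformly random target, this has probability at most $2^dN^{-3d/4}\le N^{-d/2}$ on input $\Gamma_0$. Since $\mathbb Et(x)^2=4\tau^2/N$, the claim follows from (5) and (6). ∎

**Remark 5.5.** The realizable bound in [Car21, Section 4.2] has no factor $\log(1/\varepsilon)$, and it cannot hold for all mixed labels. Take the construction above with $d=1$, $\tau=1/2$ and the *known* states $\sigma_\pm=\operatorname{diag}(\frac12\pm\frac14,\frac12\mp\frac14)$. Let $\Gamma_0$ carry $\sigma_-$ on every example. Then $D(\Gamma\|\Gamma_0)=m\log3/(2N)$, and (6) forces $m\ge c\log(1/\varepsilon)/\varepsilon$. This logarithmic cost of label noise is known classically [MN06].

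## 6. Conclusion and Outlook

Descriptions of the label states can be replaced by copies, and under a mild condition they can be dispensed with altogether. In each of our settings with $k\le m$, the optimal cost has the form $m_0+(r/\tau)\sqrt{m_0}$, where $m_0$ is the cost with unlimited references. Some questions remain.

- Is the lower bound of Theorem 5.2 also tight in $\delta$ when $k\ll r^2/\tau^2$?
- What is the trade-off for $0<k<m$ without the assumptions of Theorem 4.7?
- Our high-rank learners rely on the minimax theorem. Can they be implemented efficiently for natural classes?

## Appendix: Proofs

**Proof of Lemma 4.2.** Write $a=\cos\vartheta$, $b=\sin\vartheta$ and $G=a+\mathrm ib\Delta$. Since $W_j^2=1$, we have $e^{\mathrm i\vartheta W_j}=a+\mathrm ibW_j$. The partial expectation of $W_j$ over the $j$th signed reference is $\Delta$. Hence $U_N$ has partial expectation $G^N$ over the memory. Put
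$$L=\frac1\ell\sum_{N<\ell}\operatorname{tr}_B[\Delta U_N],\qquad\text{so that}\qquad S=\tfrac12\big(\operatorname{tr}[O\Delta]+\operatorname{Im}L\big).$$
Each eigenvalue $\lambda\in[-\frac12,\frac12]$ of $\Delta$ corresponds to an eigenvalue $z=a+\mathrm ib\lambda$ of $G$, with $|z|\le1$.

*Variance.* Telescoping gives $U_N-G^N=\sum_{j=1}^NG^{N-j}\,\mathrm ib(W_j-\Delta)U_{j-1}$. Therefore
$$L-\mathbb EL=\sum_{j=1}^{\ell-1}\operatorname{tr}_B\big[G_j(W_j-\Delta)U_{j-1}\big],\qquad G_j=\frac{\mathrm ib\Delta}\ell\sum_{N=j}^{\ell-1}G^{N-j}.$$
The eigenvalues of $G_j$ are $\mathrm ib\lambda(1-z^{\ell-j})/(\ell(1-z))$. As $|1-z|\ge b|\lambda|$, we get $\|G_j\|\le2/\ell$.

By the swap identity, $\operatorname{tr}_B[G_jW_jU_{j-1}]$ is $e_jU_{j-1}G_j$ with $B$ renamed as the $j$th reference. Its norm is thus at most $2/\ell$. The $j$th summand is this operator minus its partial expectation over the $j$th signed reference, and it does not act on later references.

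The imaginary parts of the summands are therefore uncorrelated and have norm at most $4/\ell$. This gives $\operatorname{Var}S\le4/\ell$.

*Mean.* We have $1-\bar z=4/\ell+\mathrm ib\lambda$ and $|\operatorname{Im}z^\ell|\le\ell|z|^{\ell-1}b|\lambda|$. Hence
$$\lambda\operatorname{Im}\big[(1-z^\ell)(1-\bar z)\big]\ge b\lambda^2\big(1-5|z|^{\ell-1}\big).$$
For $\ell\ge32$, we have $7.5/\ell\le b^2\le8/\ell$ and $|z|^2\le1-3b^2/4$. It follows that $|z|^{\ell-1}<0.1$ and $|1-z|^2\le16(1+\ell\lambda^2)/\ell^2$. Summing the geometric series,
$$\operatorname{Im}\mathbb EL=\frac1\ell\sum_\lambda\lambda\operatorname{Im}\frac{1-z^\ell}{1-z}\ \ge\ \frac1{12}\sum_\lambda\frac{\sqrt\ell\,\lambda^2}{1+\ell\lambda^2}\ \ge\ \frac{\sqrt{\ell/k}}{12}\sum_\lambda|\lambda|\,\frac{\sqrt k|\lambda|}{1+k\lambda^2}.\tag{7}$$

*Choice of $O$.* By (Q3) and Markov's inequality, with probability $0.99$ we obtain $\hat\Delta$ with
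$$\|\hat\Delta-\Delta\|_2\le\nu:=30\sqrt{r/k}.$$
The constant leaves room to round $\hat\Delta$ to a finite set. Let $O$ maximize $\operatorname{tr}[O\hat\Delta]-\nu\|O\|_2$ over Hermitian contractions. Then
$$\operatorname{tr}[O\Delta]\ge\operatorname{tr}[O'\Delta]-2\nu\|O'\|_2$$
for every Hermitian contraction $O'$. In particular, $\operatorname{tr}[O\Delta]\ge0$.

Call $\lambda$ *large* if $|\lambda|>256\nu^2/T$. There are at most $T^2/(256\nu^2)$ large eigenvalues. If they contribute at least $T/4$ to $\|\Delta\|_1$, take for $O'$ the sign of $\Delta$ on their eigenspaces and zero elsewhere. This gives $\operatorname{tr}[O\Delta]\ge T/8$, which suffices because (7) is nonnegative.

Otherwise, since $n\le2r$, the eigenvalues that are neither large nor below $T/(8r)$ in modulus contribute at least $T/2$. They satisfy $1/(8K)\le\sqrt k|\lambda|\le CK$. So (7) is at least $c\sqrt{\ell/k}\,T/K$. ∎

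**Proof of Lemma 4.3.** Put $\zeta=\log|\mathcal N|/m$.

*Fresh rounds hardly distinguish the experiments.* Append $b$ fresh rounds to each experiment. These are used only in the analysis. The numbers $I_t=I(F:M_t)$ lie in $[0,\log|\mathcal N|]$, so
$$\frac1m\sum_{t=0}^{m-1}I(F:Q_{t+1}\cdots Q_{t+b}\,|\,M_t)=\frac1m\sum_{t=0}^{m-1}(I_{t+b}-I_t)\le b\zeta.$$
The map in (Q1) does not depend on $b$, and fidelity does not decrease under channels. So the two prior-averaged states of outcome, memory and fresh rounds satisfy
$$\mathbb E_t\,2(1-\operatorname{Fid})\le b\zeta.\tag{8}$$
This remains true after a further channel depending on $f$.

*The test.* Fix $f$ and $a\in\mathbb R$. Let $X_l,X'_l$ be $X_f,X_f'$ acting on the memory and the $l$th fresh round. Define
$$V_0=1,\qquad V_l=(1+\mathrm iaX_l)V_{l-1},\qquad Y_f=\mathrm ia\sum_{l=1}^bX_l'V_{l-1}.$$
The operator $Y_f$ does not depend on $\theta$. For each $\theta$, it decomposes as
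$$Y_f=u(V_b-1)+\mathrm ia\Lambda,\qquad\Lambda=\sum_{l=1}^bD_lV_{l-1},\qquad D_l=X_l'-uX_l.$$

Let $\mathsf E$ denote partial expectation over the fresh rounds. Then $\mathsf ED_l=0$, $\mathsf ED_l^2\le4v^2$ and $\|V_l\|^2\le(1+a^2)^l$. Taking the rounds in reverse order gives
$$\mathsf EY_f=u\big((1+\mathrm iaA)^b-1\big).$$

In each cross term of $\Lambda^*\Lambda$ or $\Lambda\Lambda^*$, the round of largest index occurs in exactly one factor, which is some $D_l$. All cross terms therefore vanish under $\mathsf E$. Hence both $\mathsf E\Lambda^*\Lambda$ and $\mathsf E\Lambda\Lambda^*$ are at most $4v^2b(1+a^2)^b$, and
$$\mathsf E(\operatorname{Re}Y_f)^2\le\tfrac12\,\mathsf E(Y_f^*Y_f+Y_fY_f^*)\le8v^2(1+a^2b)(1+a^2)^b.$$
This is an operator inequality on the memory, so it applies in both experiments.

Apply (Q2) and (8) to the observable $\sum_f|f\rangle\langle f|\otimes\operatorname{Re}Y_f$. The two expectations of $u\operatorname{Re}((1+\mathrm iaA)^b-1)$ differ by at most
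$$6v\sqrt{\zeta\,b(1+a^2b)(1+a^2)^b}.\tag{9}$$

*Averaging.* For $\lambda\ne0$, take $a=1/\lambda$ and let $b$ be Poisson with mean $\lambda^2$. Then
$$\mathbb E_b(1+\mathrm iaA)^b=e^{\mathrm i\lambda A},\qquad\mathbb E_b(1+a^2)^b=e,\qquad\mathbb E_b\,b(1+a^2b)=2\lambda^2+1.$$
By (9) and Cauchy–Schwarz, the two expectations of $u(1-\cos\lambda A)$ differ by at most $Cv(1+|\lambda|)\sqrt\zeta$.

Finally, $1-\varphi(x)=\int\hat\varphi(\lambda)(1-\cos\lambda x)\,d\lambda$ for a Schwartz function $\hat\varphi$. Replacing $\lambda$ by $\lambda/s$ in the preceding bound and integrating proves (2). ∎

**Proof of Lemma 4.8.** By (L1) and (L2) at constant precision, $O(d)$ instances yield a set $\mathcal N$ with $\log|\mathcal N|\le Cd$. With probability $0.99$, it contains a concept of covariance at least $1/4$. By (L4), we may fix a finite prior on the instances $\theta$ for which it does. Let $F(\theta)$ be such a concept.

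*An initial probe.* If $F$ were known, (4) would turn $3m$ pairs of examples into references at distance at least $\tau/8$. We could then apply Lemma 4.2 with $\ell=k=m$. Store $O$ in the memory, so that $Z$ becomes a fixed operator controlled by that register.

Let $S$ be the response of $Z$ to the true $\Delta$. It is $2/\operatorname{cov}(F)\ge1$ times the response in Lemma 4.2. By Chebyshev's inequality, the probability that $|S|<s_0:=c\tau/K$ is at most
$$p_0:=0.01+4/(ms_0^2),$$
where $K$ is evaluated at $k=m$. Our assumption on $m$ makes $\sqrt{d/m}/s_0$ smaller than any prescribed constant.

A round is now a pair of examples. The contraction $X_g=\frac12g(x)(Z_{MB}-Z_{MB'})$ has partial expectation $A_g=\frac12\operatorname{cov}(g)S$.

*The procedure.* Put $s_j=4^js_0$ and $m_j=\lceil2^{-j}m\rceil$. Stage $j=0,1,\dots$ has two steps.

1. Run a recovered experiment on the current memory and $m_j$ new rounds, obtaining $g_j$ and a new memory. In stage $0$, the memory consists of the $3m$ unprocessed pairs. After recovery, these are processed as above with $g_0$ in place of $F$.
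2. Let $\hat A$ be the average of $X_{g_j}$ over $m_j$ further rounds. Measure with Kraus operators $\sqrt\varphi\,(16\hat A/s_j)$ for "stop" and $\sqrt{1-\varphi}\,(16\hat A/s_j)$ for "continue". On stopping, output $g_{j-1}$, or anything if $j=0$.

Let $\mathcal E_0$ be the sure event. For $j\ge1$, let $\mathcal E_j$ be the event that stage $j$ is reached and $|\operatorname{cov}(g_{j-1})|\le1/64$.

In stage $j$, we use the recovery map for the prior and memory states *conditioned on $\mathcal E_j$*, or any channel if this event is null. The map is determined by the prior and the design of the earlier stages. The learner can thus apply it without knowing whether $\mathcal E_j$ has occurred.

The procedure stops once $s_j\ge32$, because $\|\hat A\|\le1$. It therefore uses $O(m+\log(1/s_0))=O(m)$ examples.

*Analysis.* For $j\ge1$, let $p_j$ be the joint probability of $\mathcal E_j$ and $|S|<s_j$ at the start of stage $j$. Put $\epsilon_j=Cs_j^{-1}\sqrt{d/m_j}$.

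Since $\operatorname{cov}(F)\ge1/4$, we have $\varphi(8A_F/s_j)\le\mathbf 1_{|S|<s_j}$. Also $\varphi(2x)\le\varphi(x)$. Apply (3) to the conditioned ensemble, and then use Lemma 4.4 to replace $A_{g_j}$ by $\hat A$. This gives
$$\mathbb P(\mathcal E_j\text{ and stop in stage }j)\le p_j+\epsilon_j.$$

With $A_{g_j}$ in place of $\hat A$, the outcome "continue" would leave the memory supported on $|\operatorname{cov}(g_j)S|>s_j/16$. If $|\operatorname{cov}(g_j)|\le1/64$, this implies $|S|>s_{j+1}$. Lemma 4.4 with $\chi=\sqrt{1-\varphi}-1$ therefore gives $p_{j+1}\le\epsilon_j$.

The output can fail only if the procedure stops in some stage $j$ on the event $\mathcal E_j$. This has probability at most
$$p_0+2\sum_j\epsilon_j\le p_0+\frac C{s_0}\sqrt{\frac dm}\sum_j2^{-3j/2}\le0.04.\qquad∎$$

**Proof of Lemma 5.1.** Conditioning further on $O$ bounds the left side by $\log q-H(\rho_t)\le\log(q\operatorname{tr}\rho_t^2)\le t^2$.

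For the other bound, put $t_0=2\tau\le1/2$. Each $\rho_{t_i}$ is a mixture of $\rho_{t_0}$ and $\rho_{-t_0}$. By data processing, we may condition instead on $N$ pairs in the state
$$\Omega_N=\mathbb E(\rho_{t_0}\otimes\rho_{-t_0})^{\otimes N}.$$
Let $\psi(t)=\log q-H(B\,|\,N\text{ pairs})$ and $\Phi_N=2N\log q-H(\Omega_N)\ge0$.

Let $O'$ be an independent copy of $O$. For fixed $O'$, the variable $\operatorname{tr}[OO']$ has mean zero and is a $2\sqrt q$-Lipschitz function of the Haar unitary in Hilbert–Schmidt norm. An $L$-Lipschitz function on $U(q)$ is sub-Gaussian with variance proxy $CL^2/q$ [MM13]. Therefore
$$\Phi_N\le\log\big(q^{2N}\operatorname{tr}\Omega_N^2\big)=\log\mathbb E\Big(1+\frac{t_0^2\operatorname{tr}[OO']}q\Big)^{2N}\le\frac{CN^2t_0^4}{q^2}.$$
By strong subadditivity and exchangeability of the pairs, the increments of $\Phi_N$ are nondecreasing. The chain rule now gives
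$$\psi(t_0)\le\Phi_{N+1}-\Phi_N\le\Phi_{2N}/N\le CNt_0^4/q^2.$$

It remains to show that $\psi(t)/t^2$ is nondecreasing on $(0,t_0]$. The function $\psi$ vanishes at $0$, and it is even by the symmetry $O\mapsto-O$. The joint state of $B$ and the pairs has the form $\omega+t\omega'$ with $\omega>0$ and $\omega\pm\omega'\ge0$.

Put $G_u=(\omega+u)^{-1/2}\omega'(\omega+u)^{-1/2}$, so that $\|G_u\|\le1$. Differentiating the entropy twice and using evenness gives
$$\psi''(t)=\frac12\int_0^\infty\operatorname{tr}\Big[G_u^2\big((1+tG_u)^{-2}+(1-tG_u)^{-2}\big)\Big]\,du.$$
This is nondecreasing for $0\le t\le t_0$. Hence so is $\psi(t)/t^2=\int_0^1(1-w)\,\psi''(wt)\,dw$. ∎
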